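\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\MMS}{\mathrm{MMS}}

\title{MMS Allocations of Additive Mixed Manna with a Non-negative Agent:\\ One Chore Lowers the Asymptotic Item Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximin share (MMS) allocations among $n$ additive agents are guaranteed to exist when the number $m$ of items is close to $n$. For goods alone and for chores alone, the threshold was recently found to be $n+(1+o(1))\log_\varphi n\approx n+1.44\log_2 n$, where $\varphi$ is the golden ratio. For mixed manna, Hsu proved that $m\le n+5$ suffices if $n\le 3$ or if some agent has a non-negative MMS guarantee. This paper asks how far these two results can be improved. For all sufficiently large $n$, we show that with a non-negative agent the threshold lies between $n+1.11\log_2 n$ and $n+1.35\log_2 n$, up to rounding. It is therefore strictly below the threshold for goods and for chores. The drop already occurs, with constant $1.43$, when all items but one are goods. In our instances with at most $n+1.35\log_2 n$ items, every MMS guarantee is positive but no allocation gives every agent positive utility, so even approximate MMS allocations fail to exist. For three agents we show that the same happens with nine items, the smallest possible number.
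\end{abstract}

\section{Introduction}

Many division problems involve assets and liabilities at once. An estate may include both a house and a debt, and an heir may be willing to accept the debt only together with the house. A collection of desirable items (goods) and undesirable items (chores) is called a \emph{mixed manna}. When the items are indivisible, a standard benchmark for fairness is the maximin share (MMS) of Budish~\cite{Budish}. An agent's \emph{MMS guarantee} is the utility it can secure by dividing the items into one bundle per agent and choosing last. An MMS allocation meets all of these guarantees simultaneously.

Even with additive utilities, which we assume throughout, MMS allocations need not exist~\cite{KPW}. They do exist when the number $m$ of items is not much larger than the number $n$ of agents. For goods, Bouveret and Lema\^itre~\cite{BL} proved this for $m\le n+3$, and Feige, Sapir and Tauber~\cite{FST} for $m\le n+5$. Hummel~\cite{Hummel} showed that the permissible value of $m-n$ tends to infinity with $n$, both for goods and for chores. By results of Feige~\cite{Feige} and of Ezra and Garbuz~\cite{EG}, it is $\Theta(\log n)$. A recent preprint determines the leading constant. Below, $\varphi=(1+\sqrt5)/2$, and logarithms are to base $2$ unless another base is shown.

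\begin{proposition}[{\cite[Section 9.3]{EGMMS}}]\label{prop:golden}
There is a constant $K$ such that, for all $c\ge1$ and $n\ge(c+1)^K\varphi^c$, every instance with $n$ agents and at most $n+c$ goods admits an MMS allocation. The same holds for chores.
\end{proposition}

The same work shows that the base $\varphi$ is optimal. So for goods and for chores, the threshold is $n+(1+o(1))\log_\varphi n=n+(1.4404\ldots+o(1))\log n$.

Less is known about mixed manna. Hsu~\cite[Theorem 2]{Hsu} proved that $m\le n+5$ suffices in each of three situations: there are at most three agents, some agent has a non-negative MMS guarantee, or there are only chores. Proposition~\ref{prop:golden} and its optimality describe the limit of the third statement. We study the limits of the first two. Since the bound $n+5$ is the same as for goods, one might expect that a non-negative guarantee makes mixed manna behave like goods, and that Proposition~\ref{prop:golden} extends as well. We show that it does not.

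\subsection{Our Contribution}

Following~\cite{Hsu}, we call an agent \emph{positive} or \emph{non-negative} according to the sign of its MMS guarantee. Our main result consists of three constructions.

\begin{theorem}\label{thm:main}
For each of the following descriptions, there is an additive instance that fits the description, contains only positive agents, and admits no MMS allocation.
\begin{enumerate}
\item $n=3$ and $m=9$.
\item $n$ is any sufficiently large integer, $m\le n+1.43\log n$, and all items but one have positive utility to every agent.
\item $n$ is any sufficiently large integer and $m\le n+1.35\log n$.
\end{enumerate}
In (1) and (3), moreover, every allocation gives some agent utility at most $0$.
\end{theorem}

Parts (2) and (3) lie inside the range in which Proposition~\ref{prop:golden} guarantees existence for goods and for chores. Thus a single chore is enough to lower the threshold. Parts (1) and (3) rule out $\alpha$-MMS allocations for every $\alpha>0$. In particular, three agents can always receive their full guarantees when there are eight items~\cite{Hsu}, but cannot be promised any positive fraction of them when there are nine.

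We complement these examples with an existence theorem, which shows that $m-n$ in part (3) is optimal up to a factor of $1.22$.

\begin{theorem}\label{thm:exist}
For all sufficiently large $n$, every additive instance with $m\le n+1.11\log n$ that contains a non-negative agent admits an MMS allocation.
\end{theorem}

Hence the bound $n+5$ for instances with a non-negative agent can be improved to $n+\Theta(\log n)$ and no further. We do not determine the exact leading constant.

\subsection{Related Work}

\textbf{Counterexamples.} Our instances perturb a common utility function, a method due to Kurokawa, Procaccia and Wang~\cite{KPW}. The closest construction is that of Ezra and Garbuz~\cite{EG}. From it we take the idea of assigning a different codeword to each agent, splitting matched items between two distinguished bundles, and padding with singletons. The golden ratio arises in~\cite{EGMMS} from arrangements of dominoes that are split between two bundles. Related set systems appear in the theory of Sperner capacities~\cite{GKV}. What is new here is that two matched items can form a bundle by themselves, and that the checks needed to exploit this can be made with few additional items.

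\textbf{Approximations.} For goods, the best achievable approximation ratio tends to $1$ as $n$ grows~\cite{FG,Lin}, and the same is true for chores~\cite{Lin}. For mixed manna, Kulkarni, Mehta and Taki~\cite{KMT} gave an instance with three agents and fifteen items that admits no positive ratio. They obtained it by shifting the guarantees in a known counterexample almost to zero. Theorem~\ref{thm:main}(1) applies their idea, without adding items, to the nine-chore example of~\cite{FST}.

\textbf{Existence with few items.} Our proof of Theorem~\ref{thm:exist} begins with the mimicking technique of Hsu~\cite{Hsu}. It then sets aside singletons, as in~\cite{Hummel}, and uses bundles that satisfy many agents and pairs of incompatible bundles, as in~\cite{Feige} (see also~\cite{EGMMS}). The final count is a variant of the set-pair inequalities of Bollob\'as~\cite{Bollobas} and Tuza~\cite{Tuza}. Additivity cannot simply be dropped from Theorem~\ref{thm:exist}: for arbitrary set functions, Feige~\cite{Feige} gives a counterexample with $\log n+O(1)$ items in which every guarantee is zero.

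\subsection{Organization}

Section~\ref{sec:pre} contains the definitions and the tools shared by our asymptotic constructions. Sections~\ref{sec:non} and~\ref{sec:exist} prove Theorems~\ref{thm:main} and~\ref{thm:exist}, respectively. Section~\ref{sec:disc} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}

After fixing the model, we reduce the construction of counterexamples to a combinatorial problem about partitions.

\subsection{The Model}

An \emph{instance} $I$ has a set $[n]$ of agents, a set $\mathcal M$ of $m$ items, and a utility $u_i(o)\in\mathbb R$ for each agent $i$ and item $o$. Utilities, and all other numerical or vector-valued functions on items, are extended to sets by summation. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $\mathcal M$ into $n$ possibly empty \emph{bundles}, of which agent $i$ receives $\pi_i$.

\subsection{Maximin Share Allocations}

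The MMS guarantee of agent $i$ is
\[
u_i^{\MMS}=\max_\pi\min_{j\in[n]}u_i(\pi_j),
\]
where $\pi$ ranges over all allocations. A set $S$ \emph{satisfies} $i$ if $u_i(S)\ge u_i^{\MMS}$. An allocation is \emph{MMS} if each agent is satisfied by its own bundle, and \emph{MMS for $i$} if all of its bundles satisfy $i$. When all agents are positive, an allocation is \emph{$\alpha$-MMS} if $u_i(\pi_i)\ge\alpha u_i^{\MMS}$ for all $i$.

An instance has \emph{same-order preference} (SOP) if its items are indexed so that $u_i(o_1)\ge\dots\ge u_i(o_m)$ for all $i$. We use two known reductions.

\begin{proposition}[{\cite{BL}; see \cite[Proposition 3]{Hsu}}]\label{prop:sop}
Sort the item utilities of each agent of $I$ into non-increasing order. The resulting SOP instance has the same MMS guarantees, and if it admits an MMS allocation, then so does $I$.
\end{proposition}

\begin{proposition}[{\cite[Proposition 14]{Hsu}}]\label{prop:mimic}
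Let $i$ be a positive agent of $I$, and give the utility function $u_i$ to every agent that is not positive. If the resulting instance admits an MMS allocation, then so does $I$.
\end{proposition}

\subsection{Frames}

A \emph{frame} is a finite set of items, divided into a set $\mathcal X$ of \emph{plain items} and a set $\mathcal Y$ of \emph{markers}. Two distinct markers are named $a$ and $b$. Every item $o$ has an integer vector $v(o)$, called its \emph{label}, and the labels of plain items are nonzero. Every marker $\eta$ has an integer \emph{quota} $\nu(\eta)\ge0$.

A bundle $S$ is \emph{legal} if $v(S)=0$ and $S$ consists either of two plain items, in which case we call it a \emph{pair}, or of one marker $\eta$ and exactly $\nu(\eta)$ plain items. A \emph{legal partition} divides all the items into legal bundles. Every legal partition has the same number $\rho=(|\mathcal X|-\nu(\mathcal Y))/2$ of pairs, and so has $|\mathcal Y|+\rho$ bundles. The number of items exceeds the number of bundles by $|\mathcal X|-\rho$, which we call the \emph{surplus} of the frame.

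Let $\pi^1,\dots,\pi^n$ be legal partitions. We write $\{a\}\cup A_i$ and $\{b\}\cup B_i$ for the bundles of $\pi^i$ that contain $a$ and $b$. The partitions form a \emph{rigid family} if the following conditions hold.
\begin{itemize}
\item[(R1)] Every legal partition that has the bundle $\{a\}\cup A_i$ also has the bundle $\{b\}\cup B_i$.
\item[(R2)] If $B_i\subseteq A_j\cup B_j$, then $i=j$.
\end{itemize}

\begin{lemma}\label{lem:frame}
Suppose a frame with surplus $c$ has a rigid family of $n\ge|\mathcal Y|+\rho$ partitions. Then there is an instance with $n$ positive agents and $n+c$ items in which every allocation gives some agent utility at most $0$.
\end{lemma}

\begin{proof}
Add $n-|\mathcal Y|-\rho$ markers with label $0$ and quota $0$, called \emph{fillers}, and add them to each $\pi^i$ as singletons. A filler is alone in any legal bundle, so the family remains rigid. There are now $m=n+c$ items, of which $n-\rho$ are markers, and each $\pi^i$ has $n$ bundles.

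Choose a linear form with positive integer coefficients that vanishes on none of the finitely many nonzero vectors $v(S)$. Successive powers of a large integer will do as coefficients. Let $\lambda(S)$ be the value of this form at $v(S)$. Let $\kappa(o)=1$ for each plain item $o$, and $\kappa(\eta)=-\nu(\eta)$ for each marker $\eta$. For each agent $i$, let
\[
w_i(o)=\begin{cases}
m+1&\text{if }o\in A_i,\\
m&\text{if }o\in B_i,\\
-(m+1)\nu(a)&\text{if }o=a,\\
-m\,\nu(b)&\text{if }o=b,\\
0&\text{otherwise.}
\end{cases}
\]
Define
\[
u_i(S)=C^3\lambda(S)+C^2\kappa(S)+C\,w_i(S)+|S|,
\]
where $C$ is so large that, for every $i$ and every nonempty $S$, the sign of $u_i(S)$ is that of the first nonzero entry of $(\lambda(S),\kappa(S),w_i(S),|S|)$. Each bundle of $\pi^i$ is nonempty and has $\lambda=0$, $\kappa\in\{0,2\}$ and $w_i=0$. Hence agent $i$ is positive.

Suppose some allocation gives every agent positive utility. Then all its bundles are nonempty and have $\lambda\ge0$. Since $\lambda(\mathcal M)=0$, they all have $\lambda=0$, and therefore $v=0$ and $\kappa\ge0$. A bundle without a marker has at least two items, because plain items have nonzero labels, so it has $\kappa\ge2$. As $\kappa(\mathcal M)=2\rho$, at most $\rho$ bundles have no marker. At most $n-\rho$ bundles have a marker. Both bounds must be attained, so $\rho$ bundles are pairs and each other bundle has exactly one marker and $\kappa=0$. In other words, the allocation is a legal partition.

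Let $i$ and $j\ne i$ be the agents that receive $a$ and $b$. Their bundles have $\lambda=\kappa=0$, so they have $w_i\ge0$ and $w_j\ge0$, respectively. Agent $i$ receives exactly $\nu(a)$ plain items, so each of them has $w_i=m+1$ and together they form $A_i$. By (R1), agent $j$ receives $\{b\}\cup B_i$. By (R2), some item of $B_i$ has $w_j=0$. Thus
\[
w_j(\{b\}\cup B_i)\le(m+1)(\nu(b)-1)-m\,\nu(b)=\nu(b)-m-1<0,
\]
a contradiction.
\end{proof}

Under two further conditions, every item other than $a$ can be made a good.

\begin{lemma}\label{lem:onechore}
In the setting of Lemma~\ref{lem:frame}, suppose there is a set $\mathcal L$ of plain items such that
\begin{enumerate}
\item every item of the frame outside $\mathcal L\cup\{a,b\}$ has a nonzero label with no negative coordinate; and
\item for each $i$, the set $B_i$ is disjoint from $\mathcal L$, and every bundle of $\pi^i$ that contains neither $a$ nor $b$ has exactly one item of $\mathcal L$.
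\end{enumerate}
Then there is an instance with $n$ positive agents and $n+c$ items that admits no MMS allocation, and in which every item other than $a$ has positive utility to every agent.
\end{lemma}

\begin{proof}
Take the instance constructed above. Let $\tau=1$ on $\mathcal L$, on $b$ and on the fillers, and let $\tau=0$ on all other items except $a$. Choose the integer $\tau(a)$ so that $\tau(\mathcal M)=n$. By (2), every bundle of every $\pi^i$ has $\tau=1$. Fix $\Lambda>\max_{i,S}|u_i(S)|$ and use the utilities $u_i'=\Lambda\tau+u_i$.

An item other than $a$ either has $\tau=1$, or has $\tau=0$ and $\lambda>0$ by (1). In both cases its utility is positive. The partition $\pi^i$ shows that the guarantee of agent $i$ exceeds $\Lambda$. So in an MMS allocation every bundle would have $\tau\ge1$, and hence $\tau=1$. Each agent $i$ would then receive a bundle with $u_i>0$, which we have shown to be impossible.
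\end{proof}

\subsection{Arrays}

Our rigid families are indexed by arrays. Let $\Sigma$ be a finite set of \emph{patterns}, each with a positive integer \emph{cost} $\gamma(p)$. An \emph{array} is a map $\Phi:[R]^2\to\Sigma$. We call $q=(g,h)\in[R]^2$ the \emph{cell} in row $g$ and column $h$. The \emph{margins} of $\Phi$ record how often each pattern occurs in each row and in each column. They determine the cost $\sum_q\gamma(\Phi(q))$ of $\Phi$.

\begin{lemma}\label{lem:arrays}
Fix $\Sigma$, $\gamma$ and $\theta\in(0,1)$ with $\sum_{p\in\Sigma}\theta^{\gamma(p)}>1$. For every sufficiently large $n$, there are $n$ distinct arrays on $R^2=O(\log n)$ cells that have the same margins and have cost at most $(1+o(1))\log n/\log(1/\theta)$.
\end{lemma}

\begin{proof}
Let $G=\sum_p\theta^{\gamma(p)}$ and $c_0=\log n/\log(1/\theta)$. Fill the cells independently, choosing $p$ with probability $\theta^{\gamma(p)}/G$. Let $\bar\gamma$ be the expected cost of one cell, and let $R$ be the least positive integer with $\bar\gamma R^2-R^{3/2}\ge c_0$. Then $\bar\gamma R^2=(1+o(1))c_0$.

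By Chebyshev's inequality, for large $n$ the cost is within $R^{3/2}$ of $\bar\gamma R^2$ with probability at least $1/2$. There are at most $Q=(R+1)^{2R|\Sigma|}$ possible margins. So some margins, whose cost $c$ satisfies $c_0\le c\le(1+o(1))c_0$, have probability at least $1/(2Q)$. Each array with these margins has probability $\theta^c/G^{R^2}$, so there are at least $\theta^{-c}G^{R^2}/(2Q)$ of them. Since $G>1$ and $\log Q=o(R^2)$, this is at least $\theta^{-c_0}=n$ for large $n$.
\end{proof}

In the labels below, the symbols $d$, $e$ and $f$ with subscripts denote distinct standard basis vectors. For an index $t$ and a cell $q=(g,h)$, we write
\[
\ell_t(q)=e_{t,g}+f_{t,h}.
\]
This vector identifies $t$ and $q$. However, the sum of $\ell_t(q)$ over all cells with a given pattern depends only on the margins. This will allow one choice of $v(a)$ and $v(b)$ to serve all $n$ arrays.

\section{Non-existence of MMS Allocations}\label{sec:non}

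We prove the three parts of Theorem~\ref{thm:main} in order.

\subsection{$I$ contains three agents}

The following instance is obtained from the nine-chore example of~\cite{FST} by adding $44$ to the utilities of three items.
\[
\begin{array}{c|rrr|rrrrrr}
&g_1&g_2&g_3&c_1&c_2&c_3&c_4&c_5&c_6\\\hline
u_1&18&22&25&-6&-7&-10&-12&-12&-15\\
u_2&18&21&26&-6&-8&-10&-11&-12&-15\\
u_3&17&22&26&-6&-7&-10&-11&-12&-16
\end{array}
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Agent $i$ is positive, because it has utility $1$ for each bundle of $\pi^i$, where
\begin{align*}
\pi^1&=(\{g_1,c_2,c_3\}^*,\ \{g_2,c_1,c_6\}^*,\ \{g_3,c_4,c_5\}),\\
\pi^2&=(\{g_1,c_1,c_4\}^*,\ \{g_2,c_2,c_5\},\ \{g_3,c_3,c_6\}^*),\\
\pi^3&=(\{g_1,c_6\},\ \{g_2,c_3,c_4\}^*,\ \{g_3,c_1,c_2,c_5\}^*).
\end{align*}
The two starred bundles of $\pi^i$ have utility $0$ to both agents other than $i$. So no assignment of the bundles of $\pi^i$ gives everyone positive utility.

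Now suppose some allocation gives everyone positive utility. Each of its bundles contains exactly one good. Give $c_1,\dots,c_6$ the weights $6,7,10,11,12,15$, which are their smallest disutilities. The chores that accompany $g_1,g_2,g_3$ weigh at most $17,21,25$, respectively. These bounds sum to $63$ and the total weight is $61$. Hence the weights accompanying $g_1$ sum to a number in $[15,17]$, so they form one of $\{15\}$, $\{6,10\}$, $\{6,11\}$, $\{7,10\}$. Those accompanying $g_2$ sum to a number in $[19,21]$, so they form one of $\{7,12\}$, $\{6,15\}$, $\{10,11\}$. The two sets are disjoint and have total weight at least $36$. This leaves $\{7,10\}$ with $\{6,15\}$, or $\{6,11\}$ with $\{7,12\}$, or $\{15\}$ with $\{10,11\}$. These choices give $\pi^1$, $\pi^2$ and $\pi^3$, which we have excluded.
\end{proof}

\subsection{$I$ contains at most one chore}

Both remaining constructions use \emph{twins}, which are plain items $x$ and $y$ with opposite labels. Twins that form a pair contribute $1$ to the surplus. Twins that are split, with $x$ joining $a$ and $y$ joining $b$, contribute $2$. With only these two options we would recover the golden ratio, because $\theta+\theta^2=1$ at $\theta=1/\varphi$. To do better, we occasionally let $y$ join $a$. The item $x$ then needs other companions. In the first construction, the choice of $x$ dictates which of six further items accompany it.

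\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $\mathcal T$ be the family of the $63$ nonempty subsets of $[6]$. A pattern $(T,F)$ consists of a possibly empty set $T\subseteq[6]$ and a family $F\subseteq\mathcal T\setminus\{T\}$. Its cost is $69+|F|$ if $T=\emptyset$, and $70+|F|$ otherwise. For $\theta=0.61586$, we have
\[
\sum_p\theta^{\gamma(p)}=\theta^{69}(1+\theta)^{63}+63\,\theta^{70}(1+\theta)^{62}=\theta^{69}(1+\theta)^{62}(1+64\theta)>1.004
\]
and $1/\log(1/\theta)<1.42996$. So for large $n$, Lemma~\ref{lem:arrays} gives distinct arrays $\Phi_1,\dots,\Phi_n$ with the same margins and with cost $c\le1.43\log n$.

\emph{The frame.} Each cell $q$ has $132$ plain items: an item $z_{q,t}$ for each $t\in[6]$, and twins $x_{q,T},y_{q,T}$ for each $T\in\mathcal T$. Their labels are
\[
v(z_{q,t})=\ell_t(q),\qquad v(y_{q,T})=d_T+\sum_{t\in T}\ell_t(q),\qquad v(x_{q,T})=-v(y_{q,T}).
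\]
For each $T\in\mathcal T$, there are as many copies of a marker $\eta_T$ as there are cells whose pattern has first component $T$. This number is the same for all $\Phi_i$. The marker $\eta_T$ has label $d_T$ and quota $|T|+1$.

The partition $\pi^i$ treats a cell $q$ with $\Phi_i(q)=(T,F)$ as follows.
\begin{itemize}
\item If $T\ne\emptyset$, then a copy of $\eta_T$, the item $x_{q,T}$, and the items $z_{q,t}$ with $t\in T$ form a bundle, and $y_{q,T}$ belongs to $A_i$.
\item The items $z_{q,t}$ with $t\notin T$ belong to $B_i$.
\item For each $T'\in F$, the item $x_{q,T'}$ belongs to $A_i$ and $y_{q,T'}$ belongs to $B_i$.
\item All other twins form pairs.
\end{itemize}
The sizes and total labels of $A_i$ and $B_i$ depend only on the margins. We may therefore set $v(a)=-v(A_i)$, $\nu(a)=|A_i|$, $v(b)=-v(B_i)$ and $\nu(b)=|B_i|$, which makes every $\pi^i$ legal. The cost of a pattern is $132$ minus the number of pairs it creates, so the surplus is $c$.

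\emph{Condition (R1).} Two plain items have opposite labels only if they are twins. Consider a legal partition with the bundle $\{a\}\cup A_i$. The only twins that avoid $A_i$ are the $\rho$ pairs of $\pi^i$, so all of these are used as pairs. The $x$-items that remain are those that accompany the markers $\eta_T$ in $\pi^i$, and there are exactly as many of them as there are such markers.

A copy of $\eta_T$ needs an item of the form $x_{q,T}$ to cancel $d_T$. Hence it receives exactly one $x$-item, say $x_{q,T}$. Its other plain items have non-negative labels that sum to $\sum_{t\in T}\ell_t(q)$, so they are the items $z_{q,t}$ with $t\in T$. Thus the markers $\eta_T$ together receive the same plain items as in $\pi^i$, and $B_i$ is left for $b$.

\emph{Condition (R2).} Suppose $B_i\subseteq A_j\cup B_j$, and write $\Phi_i(q)=(T_q,F_q)$ and $\Phi_j(q)=(T'_q,F'_q)$. The $z$-items show that $T'_q\subseteq T_q$ for all $q$. The margins agree, so $\sum_q|T'_q|=\sum_q|T_q|$ and hence $T'_q=T_q$. The $y$-items now show that $F_q\subseteq F'_q\cup\{T_q\}$, so $F_q\subseteq F'_q$. Again the margins force equality. Therefore $\Phi_i=\Phi_j$ and $i=j$.

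The frame has $O(\log n)$ items, so $n\ge|\mathcal Y|+\rho$ for large $n$. Lemma~\ref{lem:onechore}, with $\mathcal L$ the set of $x$-items, gives the required instance.
\end{proof}

\subsection{$I$ contains any number of chores}

We now also let $x$-items join $b$. Such twins avoid $A_i$ and could be reunited as a pair, so (R1) no longer follows from the count used above. To restore it, we precede each such position by two positions at which $y$ joins $a$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
A pattern is a word of length $s$ obtained by concatenating the \emph{tiles} $\mathtt P$, $\mathtt S$ and $\mathtt{XXY}$. We call the third tile \emph{long}. The cost of a pattern is $2s+2$ minus its number of letters $\mathtt P$. Let $\theta=0.598$, and let $G_s$ be the sum of $\theta^{\gamma(p)}$ over all patterns of length $s$. Removing the last tile shows that
\[
G_s=(\theta+\theta^2)G_{s-1}+\theta^6G_{s-3}\qquad(s\ge3).
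\]
All $G_s$ are positive and $\theta+\theta^2+\theta^6>1.001$, so $G_s\to\infty$. Fix $s$ with $G_s>1$. Since $1/\log(1/\theta)<1.349$, for large $n$ Lemma~\ref{lem:arrays} gives distinct arrays $\Phi_1,\dots,\Phi_n$ with the same margins and with cost $c\le1.35\log n$.

\emph{The frame.} Each cell $q$ has a plain item $z_q$, called its \emph{key}, and twins $x_{q,t},y_{q,t}$ for each $t\in[s]$, with
\[
v(z_q)=\ell_0(q),\qquad v(x_{q,t})=\ell_t(q),\qquad v(y_{q,t})=-\ell_t(q).
\]
For a pattern $p$, let $\varepsilon_0(p)=1$. For $t\in[s]$, let $\varepsilon_t(p)$ be $1$ if the $t$-th letter of $p$ is $\mathtt X$, $-1$ if it is $\mathtt Y$, and $0$ otherwise. For each occurrence of $p$ in row $g$, there is a copy of a marker $\eta_{g,p}$. For each occurrence of $p$ in column $h$, there is a copy of a plain item $\xi_{h,p}$, called a \emph{ticket}. These multiplicities are given by the common margins. The labels are
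\[
v(\eta_{g,p})=-d_p-\sum_{t=0}^s\varepsilon_t(p)e_{t,g},\qquad
v(\xi_{h,p})=d_p-\sum_{t=0}^s\varepsilon_t(p)f_{t,h}.
\]
The quota of $\eta_{g,p}$ is one more than the number of indices $t$ with $\varepsilon_t(p)\ne0$.

In $\pi^i$, a cell $q=(g,h)$ with $\Phi_i(q)=p$ has a \emph{cell bundle}, which contains $z_q$, a copy of $\eta_{g,p}$, and a copy of $\xi_{h,p}$. The twins of the cell are placed according to the letters of $p$.
\begin{center}
\begin{tabular}{ccc}
\toprule
$t$-th letter&$x_{q,t}$&$y_{q,t}$\\
\midrule
$\mathtt P$&\multicolumn{2}{c}{together, as a pair}\\
$\mathtt S$&$A_i$&$B_i$\\
$\mathtt X$&cell bundle&$A_i$\\
$\mathtt Y$&$B_i$&cell bundle\\
\bottomrule
\end{tabular}
\end{center}
As before, we set $v(a)=-v(A_i)$, $\nu(a)=|A_i|$, $v(b)=-v(B_i)$ and $\nu(b)=|B_i|$. These depend only on the margins, and every $\pi^i$ is legal. There are $(2s+2)R^2$ plain items and one pair for each letter $\mathtt P$, so the surplus is $c$.

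\emph{Legal partitions.} No plain item has a negative coordinate $d_p$ or $e_{0,g}$. So tickets and keys cannot lie in pairs, and every pair consists of twins.

Consider a legal bundle that contains $\eta_{g,p}$. By the $d$-coordinates, it contains exactly one ticket, which is $\xi_{h,p}$ for some $h$. Put $q=(g,h)$. The other plain items of the bundle have total label $\sum_t\varepsilon_t(p)\ell_t(q)$. Each of them contributes to only one index $t$, and by the quota their number equals the number of nonzero terms in this sum. So each nonzero term is the label of one item. These items are therefore $z_q$, the items $x_{q,t}$ at the letters $\mathtt X$ of $p$, and the items $y_{q,t}$ at the letters $\mathtt Y$ of $p$.

There are $R^2$ markers $\eta_{g,p}$, as well as $R^2$ tickets and $R^2$ keys. Hence in any legal partition these markers receive all tickets and keys. The partition defines an array $\Psi$, where $\Psi(q)$ is the pattern of the marker that accompanies $z_q$. Each pattern occurs as often in $\Psi$ as in $\Phi_i$.

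\emph{Condition (R1).} Consider a legal partition with the bundle $\{a\}\cup A_i$, and let $\Psi$ be its array. The arrays $\Psi$ and $\Phi_i$ have the same total number $L$ of long tiles. Call a position $(q,t)$ \emph{free} if neither of its twins lies in $A_i$, that is, if its letter in $\Phi_i$ is $\mathtt P$ or $\mathtt Y$. There are $\rho+L$ free positions. The $\rho$ pairs occupy free positions outside the long tiles of $\Psi$. So the long tiles of $\Psi$ cover at most $L$ free positions in total.

Take a long tile of $\Psi(q)$ at positions $t,t+1,t+2$. Its marker receives $x_{q,t}$, $x_{q,t+1}$ and $y_{q,t+2}$, so none of these lies in $A_i$. Thus in $\Phi_i(q)$, each of the positions $t$ and $t+1$ is free or has the letter $\mathtt X$, and position $t+2$ is free or has the letter $\mathtt S$. No pattern contains $\mathtt{XS}$, so at least one of the three positions is free. This holds for all $L$ long tiles, so each covers exactly one free position. No pattern contains $\mathtt{XP}$ either, so the three letters of $\Phi_i(q)$ are $\mathtt{XXY}$ or $\mathtt{XYS}$. Consequently $\Phi_i(q)$ has a long tile that starts at $t$ or at $t-1$.

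Long tiles in one word start at least three positions apart. So we have defined an injection, and hence a bijection, from the long tiles of $\Psi$ to those of $\Phi_i$, and it never increases the starting position. The sum of all starting positions of long tiles is the same in the two arrays, so the bijection moves no tile. It follows that the markers $\eta_{g,p}$ together receive the same plain items as in $\pi^i$. The only free positions left are the $\rho$ letters $\mathtt P$ of $\Phi_i$, so the pairs also agree with $\pi^i$. This leaves $B_i$ for $b$.

\emph{Condition (R2).} Order the patterns lexicographically, reading from the right, with $\mathtt X<\mathtt P<\mathtt Y<\mathtt S$. Suppose $B_i\subseteq A_j\cup B_j$, and consider a cell $q$ at which $p=\Phi_i(q)$ and $p'=\Phi_j(q)$ differ. Delete their common final tiles, and let $t$ be the last remaining position. A tile is determined by its last letter, so the letters $p_t$ and $p'_t$ are distinct members of $\{\mathtt P,\mathtt Y,\mathtt S\}$.

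If $p_t=\mathtt S$, then $y_{q,t}\in B_i\setminus(A_j\cup B_j)$, which is impossible. If $p_t=\mathtt Y$, then $x_{q,t}\in B_i$, which forces $p'_t=\mathtt S$. Otherwise $p_t=\mathtt P$. So $p_t<p'_t$ in each possible case, and $\Phi_i(q)\le\Phi_j(q)$ for every cell $q$. Each pattern occurs equally often in the two arrays, so $\Phi_i=\Phi_j$ and $i=j$.

The frame has $O(\log n)$ items, so Lemma~\ref{lem:frame} applies for large $n$ and gives the required instance.
\end{proof}

\section{Existence of MMS Allocations}\label{sec:exist}

Our constructions gain from bundles of size two. To prove Theorem~\ref{thm:exist}, we show that in any counterexample these bundles can be drawn from one fixed family of disjoint pairs. The following proposition then limits the gain. In this section, $\theta=0.536$ and a \emph{pair} is any set of two items.

\begin{proposition}\label{prop:setpairs}
Let $X$ be a finite set and $\mathcal D$ a family of disjoint pairs in $X$. For each $i$ in an index set $\mathcal H$, let $\pi^i$ be a partition of $X$ into $|X|-c$ bundles, each of which belongs to $\mathcal D$ or has size at least $3$. Let $A_i$ and $B_i$ be two distinct bundles of $\pi^i$ of size at least $3$. Suppose that for $i\ne j$, neither $A_j$ nor $B_j$ is contained in $A_i\cup B_i$. Then $|\mathcal H|\le\theta^{-(c+2)}$.
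\end{proposition}

\begin{proof}
Divide $X$ into \emph{blocks}, namely the members of $\mathcal D$ and the remaining single items. Choose a random set $W\subseteq X$, independently on each block. From a member of $\mathcal D$, take neither item with probability $0.536$, each item alone with probability $0.176$, and both with probability $0.112$. Take each remaining item with probability $0.288$. Every item then lies in $W$ with probability $0.288$.

Write $U_i=A_i\cup B_i$. Let $E_i$ be the event $A_i\subseteq W\subseteq U_i$, and $F_i$ the event $B_i\subseteq W\subseteq U_i$. By hypothesis, the events $E_i$ are pairwise disjoint, and so are the events $F_i$.

Fix $i$. Give an item weight $1$ if it lies in $U_i$, weight $1/2$ if its bundle in $\pi^i$ is a pair, and weight $2/3$ otherwise. Each bundle $S$ other than $A_i$ and $B_i$ has weight at most $|S|-1$, so the total weight is at most $c+2$. The product $\Pr(E_i)\Pr(F_i)$ factors over the blocks. The table shows that a block of weight $\omega$ contributes a factor of at least $\theta^{2\omega}$.
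\begin{center}
\begin{tabular}{lccc}
\toprule
block&$\omega$&factor&$\theta^{2\omega}$\\
\midrule
single item outside $U_i$&$2/3$&$0.712^2>0.506$&$<0.436$\\
single item in $U_i$&$1$&$0.288$&$<0.2873$\\
pair with no item in $U_i$&$\ge1$&$\theta^2$&$\le\theta^2$\\
pair with one item in $U_i$&$5/3$&$0.176\cdot0.712>0.1253$&$<0.1251$\\
pair meeting both $A_i$ and $B_i$&$2$&$0.288^2>0.0829$&$<0.0826$\\
pair inside $A_i$ or inside $B_i$&$2$&$0.112$&$<0.0826$\\
\bottomrule
\end{tabular}
\end{center}
Hence $\theta^{c+2}\le\sqrt{\Pr(E_i)\Pr(F_i)}\le(\Pr(E_i)+\Pr(F_i))/2$. Summing over $i$ gives $|\mathcal H|\,\theta^{c+2}\le1$.
\end{proof}

\begin{theorem}\label{thm:quant}
Let $c\ge1$ be an integer, and let $I$ be an instance with $m\le n+c$ that contains a non-negative agent. If $I$ admits no MMS allocation, then $n\le(2c+1)^5\,\theta^{-(c+2)}$.
\end{theorem}

\begin{proof}
Some agent is positive. Otherwise, as observed in~\cite{Hsu}, giving all items to an agent with guarantee $0$ would be an MMS allocation. By Proposition~\ref{prop:mimic}, we may assume that all agents are positive. After adding items of zero utility and applying Proposition~\ref{prop:sop}, we may also assume that $m=n+c$ and that $I$ has SOP. The bound is trivial if $n\le c$, so let $n>c$.

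\emph{Singletons.} Let $o_1,\dots,o_{s_i}$ be the items that satisfy agent $i$ on their own. Fix an allocation that is MMS for $i$, and let $r_i$ be its number of singleton bundles. It has no empty bundle, so $n-c\le r_i\le s_i\le n+c$. In particular, each of $o_1,\dots,o_{n-c}$ satisfies every agent. If $\{o_t\}$ is a bundle and some $o_{t'}$ with $t<t'\le s_i$ lies in a larger bundle, then exchanging the two items keeps the allocation MMS for $i$. After all such exchanges, the singletons are $o_{s_i-r_i+1},\dots,o_{s_i}$.

Some set $\mathcal G$ of at least $n/(2c+1)^2$ agents has a common value $(r_i,s_i)=(r,s)$. Let $X=\mathcal M\setminus\{o_{s-r+1},\dots,o_s\}$ and $k=n-r$, so that $k\le c$ and $|X|=k+c\le2c$. Every agent of $\mathcal G$ can divide $X$ into $k$ bundles of size at least $2$ that all satisfy it. We may assume $|\mathcal G|\ge3c$, since otherwise the bound holds. We claim the following.
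\begin{equation}\tag{$*$}
\text{No partition of $X$ into $k$ bundles satisfies $k$ distinct agents of $\mathcal G$, one per bundle.}
\end{equation}
Indeed, such a partition would extend to an MMS allocation. At most $2c$ items outside $X$ have index above $n-c$, and each of these can go to a different unused agent of $\mathcal G$. The other items outside $X$ satisfy everyone, and can go one each to the remaining agents.

\emph{Plans.} As long as some pair in $X$ satisfies at least one but at most $k$ of the remaining agents of $\mathcal G$, discard those agents. Each pair causes this at most once, so the set $\mathcal G'$ of survivors has size at least $|\mathcal G|-2c^3$. Call a pair in $X$ \emph{popular} if it satisfies an agent of $\mathcal G'$, in which case it satisfies more than $k$ of them.

A \emph{plan for} $i\in\mathcal G'$ is a partition of $X$ into $k$ bundles, each a popular pair or a set of size at least $3$, together with a \emph{holder} in $\mathcal G'$ for each bundle of size at least $3$. Each such bundle must satisfy its holder, and no agent other than $i$ may hold more than one bundle. Agent $i$'s own division of $X$ gives a plan for $i$. Fix a plan $\pi^i$ for $i$ in which $i$ holds as few bundles as possible. Then $i$ holds at least two bundles. Otherwise the holders would be distinct, and we could assign the popular pairs greedily to further agents, contrary to $(*)$.

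\emph{Pairs.} Choose $D_1,D_2,\dots$ greedily, where $D_h$ has the largest sum of item indices among the popular pairs disjoint from $D_1,\dots,D_{h-1}$. Stop when no such pair remains, and let $\mathcal D$ be the resulting family. We modify each $\pi^i$, without changing bundle sizes or holders, so that all its pairs lie in $\mathcal D$.

Suppose that every pair of the plan that meets $D_1\cup\dots\cup D_{h-1}$ is one of $D_1,\dots,D_{h-1}$. Suppose also that $D_h=\{o,o'\}$ and that the plan has a pair $\{o,o''\}$ with $o''\ne o'$. This pair is disjoint from $D_1,\dots,D_{h-1}$, so $o''$ has a smaller index than $o'$ by the choice of $D_h$. Exchange $o'$ and $o''$. The pair becomes $D_h$. By SOP, the bundle that contained $o'$ does not lose utility for any agent, so we still have a plan. No item of $D_1,\dots,D_{h-1}$ has moved, so the assumed property now extends to $D_h$. At the end, all pairs of the plan lie in $\mathcal D$, because every popular pair meets a member of $\mathcal D$.

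\emph{Counting.} Let $A_i$ and $B_i$ be two bundles held by $i$ in the modified plan $\pi^i$. Join two distinct agents of $\mathcal G'$ by an edge if one of them holds a bundle in the plan of the other. This graph has at most $c|\mathcal G'|$ edges. By Tur\'an's theorem, it has an independent set of size at least $|\mathcal G'|/(2c+1)$. Inside that set, choose a set $\mathcal H$ of size at least $|\mathcal G'|/(2c+1)^2$ on which $|A_i\cup B_i|$ is constant.

Let $i,j\in\mathcal H$ be distinct. The bundle $A_j$ does not satisfy $i$, since otherwise $i$ could hold it in $\pi^j$, contrary to the minimality of $\pi^j$. Suppose $A_j\subseteq A_i\cup B_i$, and let $S=(A_i\cup B_i)\setminus A_j$. Then $|S|=|B_j|\ge3$ and
\[
u_i(S)=u_i(A_i)+u_i(B_i)-u_i(A_j)>u_i^{\MMS}.
\]
In $\pi^i$, we could replace $A_i$ and $B_i$ by $A_j$, held by $j$, and $S$, held by $i$. This contradicts the minimality of $\pi^i$. So $A_j\not\subseteq A_i\cup B_i$, and by symmetry $B_j\not\subseteq A_i\cup B_i$. Proposition~\ref{prop:setpairs} gives $|\mathcal H|\le\theta^{-(c+2)}$, and therefore
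\[
n\le(2c+1)^2\bigl(2c^3+(2c+1)^2\theta^{-(c+2)}\bigr)\le(2c+1)^5\,\theta^{-(c+2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $c=\lfloor1.11\log n\rfloor$. Since $\log(1/\theta)<0.9$, the bound in Theorem~\ref{thm:quant} is $O(n^{0.999}\log^5n)$. This is less than $n$ for all sufficiently large $n$.
\end{proof}

\section{Discussion}\label{sec:disc}

Let $m^*(n)$ be the largest $m$ such that every additive instance with $n$ agents, at most $m$ items and a non-negative agent admits an MMS allocation. We have shown that
\[
n+\lfloor1.11\log n\rfloor\le m^*(n)<n+1.35\log n
\]
for all sufficiently large $n$. So a non-negative agent gives mixed manna a threshold of the same form $n+\Theta(\log n)$ as for goods, but with a smaller constant. We have no reason to think that either of our constants is optimal.

\begin{problem}
Does $(m^*(n)-n)/\log n$ converge, and if so, to what? What is the answer when all items but one are goods?
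\end{problem}

Our separation is asymptotic, and the constructions require very large $n$. For three agents there is no separation, since the threshold is eight both for goods~\cite{FST} and for mixed manna~\cite{Hsu}. For every $n\ne3$, Hummel~\cite{Hummel} proved that instances with $n+6$ goods admit MMS allocations. Our results leave open whether this extends in full.

\begin{problem}
Is $m^*(n)\ge n+6$ for all $n\ge4$? What is the smallest $n$ for which $m^*(n)$ is below the threshold for goods?
\end{problem}

\end{document}
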